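\documentclass[letterpaper,12pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{inflb}{Theorem~\ref{thm:lb}}
\newtheorem*{infub}{Theorem~\ref{thm:main}}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cover}{\textnormal{\textsc{Cover}}}
\newcommand{\Urn}{\textnormal{\textsc{Urn}}}

\title{Filling Group Quotas from Unknown Data Sources:\\ The Optimal Competitive Ratio for Distribution Tailoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
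A training set must often contain a prescribed number of examples from each of many groups. The examples are bought from sources with different prices and different group compositions, and the group of an example is revealed only after it has been paid for. Meeting all quotas at the least expected cost is known as \emph{distribution tailoring}. When the compositions are unknown, they must be learned while the data are being bought.

We determine the price of this learning. With $M\ge2$ sources, $K$ groups and quotas of at least $q$, the best achievable ratio to the cost of the optimal adaptive policy that knows the compositions is
\[
1+\Theta\left(\sqrt{\frac Mq}+\frac Mq+\min\left\{\log M,\ \log\Big(1+\sqrt{\tfrac{\log K}{q}}\Big)\right\}\right).
\]
The constants are universal, and the result holds for all $M$, $K$ and $q$. In particular, the ratio grows only doubly logarithmically in the number of groups, and it saturates at a level set by the number of sources. The lower bound hides each population of rare groups among the unlucky members of a larger one. The upper bounds are attained by exponential weights run in phases and by an urn scheme.
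\end{abstract}

\section{Introduction}\label{sec:intro}

Guarantees for a learned model on a subpopulation require enough data from that subpopulation. A requirement such as accuracy on every group therefore becomes, at collection time, a list of sample sizes that have to be reached.

\paragraph{Collecting data to meet quotas}
It is rarely possible to order examples from a chosen group. A learner instead chooses a \emph{source}, such as a hospital or a data vendor, pays for a record, and then finds out which group it belongs to. \citet{NAJ21} formalized the task of meeting all quotas cheaply in this way and named it distribution tailoring. The following instance shows why the groups cannot be treated separately.

\begin{example}
A study needs 100 patients with condition A and 100 with condition B. Screening one patient costs \$1 at each of three clinics. At the first clinic 10\% of patients have A and none have B. At the second the roles are reversed. At the third, 8\% have A and another 8\% have B. Buying each group from its best clinic costs \$2{,}000 on average. Using only the third clinic, which is best for neither group, costs about \$1{,}320.

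A learner who does not know these percentages has to discover this from the patients it screens. With many conditions it faces a further difficulty. Some counts will lag because the condition is rare at the clinics used so far, and others will lag by chance. Only the first kind is a reason to change clinics.
\end{example}

Three features of the example drive our results.
\emph{(i)} The value of a source depends on which quotas are still open.
\emph{(ii)} Useful records may be arbitrarily rare, so a large expense need not produce much information.
\emph{(iii)} Every quota must be met, so a single group can determine the cost.
We ask:
\begin{center}\itshape
How much more must a learner pay to meet all quotas\\ when it does not know the compositions of its sources?
\end{center}

\subsection{Model}\label{sec:model}

\paragraph{Environment}
There are $M\ge2$ sources and $K\ge1$ groups. A query to source $m\in[M]$ has a known cost $c_m>0$. It returns an independent draw from an \emph{unknown} distribution $P_m$ on $\{0,1,\dots,K\}$, where $0$ denotes a record from none of the requested groups. Each draw counts as a new record. We call $P=(P_1,\dots,P_M)$ an instance, and assume only that every group has positive probability at some source.

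\paragraph{Policies and their cost}
Group $z\in[K]$ has a known integer quota $Q_z\ge q$, where $q\ge1$ is an integer. Let $N_z$ be the current number of records from group $z$. The group is \emph{open} while $N_z<Q_z$. A policy $\pi$ chooses each source from the past outcomes, possibly at random. Its cost $\cost(\pi,P)$ is the expected amount paid until no group is open. The benchmark is $\OPT=\OPT(P)=\inf_\pi\cost(\pi,P)$, which allows a fully adaptive policy designed for $P$. The \emph{minimax competitive ratio} is
\[
\rho(M,K,q)=\sup_{c,\,Q}\ \inf_{\pi}\ \sup_{P}\ \frac{\cost(\pi,P)}{\OPT(P)},
\]
where the outer supremum is over all costs and all quotas $Q_z\ge q$. Thus $\rho-1$ is the minimax regret, measured as a fraction of the optimal cost. Throughout, $\log$ is the natural logarithm and $\|\cdot\|$ is the $\ell_1$ norm.

\subsection{Summary of results and techniques}

All of our bounds on $\rho$ are expressed through
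\begin{equation}\label{eq:Delta}
\Delta(M,K,q)=\sqrt{\frac Mq}+\frac Mq+\min\left\{\log M,\ \log\Big(1+\sqrt{\tfrac{\log K}{q}}\Big)\right\}.
\end{equation}
The first two terms are the price of finding a good source for one group. The third is the price of finding out which groups matter. It is of order $\sqrt{(\log K)/q}$ while $\log K\le q$. It then grows like $\log((\log K)/q)$ until it reaches $\log M$.

\paragraph{Lower bound (\S\ref{sec:lb})}
We first show that each term is unavoidable.

\begin{inflb}[Informal]
Even with unit costs and equal quotas, $\rho(M,K,q)\ge1+\Omega(\Delta(M,K,q))$.
\end{inflb}

\emph{Proof outline.}
The first two terms follow from standard bandit arguments. For the third, we plant $\ell$ rare groups among $k$ common ones. The planted groups are undetectable as long as $\ell^2$ is small compared with $k/(1+\chi^2)$, where $\chi^2$ is the divergence between the histories of one rare and one common group. We apply this recursively. Each population of groups conceals a smaller and rarer one, which is available from only half as many sources. The learner wastes a constant fraction of $\OPT$ at every level.

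\paragraph{Upper bound (\S\ref{sec:method})}
We then give policies that match the lower bound.

\begin{infub}[Informal]
For arbitrary costs and quotas $Q_z\ge q$, there is an explicit policy whose cost is at most $(1+O(\Delta(M,K,q)))\,\OPT$ on every instance.
\end{infub}

There is no additive term, and no dependence on the prices or on the smallest group probability.

\emph{Proof outline.}
The usual benchmark is a linear program that meets the quotas in expectation. It can underestimate $\OPT$ by a factor of order $(\log K)/q$, which is too much for our purposes. We use a program with random demands instead. It shows that an optimal budget can serve most members of any large set of groups at a high rate. Exponential weights can then halve the logarithm of the number of open groups in each phase, which gives the doubly logarithmic term.

To remove $K$ entirely, we use an urn that reinforces a source whenever a probe of it finds a designated group. Keeping probes separate from the records that fill the quotas makes them independent of the random demands. We can then compare the urn with an allocation chosen in hindsight.

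\paragraph{Known compositions (\S\ref{sec:known})}
The same benchmark shows that, when $P$ is known, fixing the order of queries in advance loses a factor $\Theta(1+q^{-1}\log\min\{M,K\})$ in the worst case. So for $q\ge M$, adaptivity is worth only a constant factor, while knowledge of $P$ can be worth a factor of order $\log M$.

\subsection{Related Work}

\paragraph{Distribution tailoring}
\citet{NAJ21} give a dynamic program and a coupon-collector approximation for known compositions. For unknown compositions they propose a bandit method whose rewards favor rare groups. \citet{CCNAJ24} improve the method for known compositions and give bandit methods with decaying exploration that need no prior information. \citet{SLAJ23} survey the area. This literature also considers duplicate records, which we do not model. To our knowledge, no matching upper and lower bounds on the cost relative to the optimal policy were known.

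\paragraph{Bandits with global constraints}
In bandits with knapsacks \citep{BKS18}, resource budgets play a role dual to our quotas. The relative regret there contains the analogue of $\sqrt{M/q}$, up to logarithmic factors. \citet{AD14} allow general convex constraints, which are met approximately over a fixed horizon. \citet{ISSS22} play a bandit algorithm over arms against exponential weights over constraints. Our first policy (Theorem~\ref{thm:large}) follows that template. It uses a version of the implicitly normalized forecaster of \citet{AB10}, who also prove bounds that scale with the total gain. Applied directly, the template gives a ratio that is linear in $(\log K)/q$. Theorems~\ref{thm:phases} and~\ref{thm:urn} reduce this dependence to the optimal one.

\paragraph{Covering problems}
Two lines of work supply ideas that we adapt.

\emph{Stochastic covering.}
\citet{GV06} and \citet{GK11} study adaptivity and greedy policies when the outcome distributions are known. For a scheduling problem with known success probabilities, \citet{CDFKS08} obtain a doubly logarithmic approximation from hidden random thresholds and doubling demands. We use both ideas. Their algorithm solves linear programs whose coefficients are unavailable to our learner.

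\emph{Online covering.}
Multiplicative updates are $O(\log M)$-competitive for fractional covering with $M$ variables, and nested sets show that this is tight \citep{AAABN09,BN09}. In that model the constraints arrive one at a time with their coefficients. Our urn is a sampled counterpart of these updates, in the style of play-the-winner designs \citep{WD78}. Our lower bound also uses nested sets. All of our groups are present from the start, however, so the later constraints must be hidden statistically.

\paragraph{Other models of data collection}
\citet{HJZ22} and \citet{ACE23} let the learner sample directly from any group. \citet{BEG13} maximize the number of distinct items found from unknown sources, and analyze sources that share no items of interest. We allow arbitrary overlap and require every quota to be met.

\section{Lower Bounds}\label{sec:lb}

Recall $\Delta$ from \eqref{eq:Delta}. We state the lower bound and sketch its proof. The complete proof is in App.~\ref{app:lb}.

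\begin{theorem}\label{thm:lb}
There is a universal constant $c_0>0$ such that, for all $M\ge2$, $K\ge1$ and $q\ge1$,
\[
\rho(M,K,q)\ge1+c_0\,\Delta(M,K,q).
\]
The bound holds with $c_m=1$ for all $m$ and $Q_z=q$ for all $z$.
\end{theorem}

\begin{proof}[Proof sketch]
We take probabilities $P_m(z)=h\,u_{mz}$ with $h\to0$, and call $u_{mz}$ a rate. With one group, a source whose rate is higher by a fraction of order $\sqrt{M/q}$ cannot be identified in time. If only one source produces the group at all, finding it takes order $M/h$ queries, while $\OPT$ is about $q/h$.

Next take two sources and $\delta$ of order $\sqrt{(\log K)/q}$. One group has rate $1-\delta$ at one source and $1-2\delta$ at the other. All other groups have rate $1$. The special group determines the cost, but for a constant fraction of the run it looks like an unlucky ordinary group. The learner therefore loses a fraction of order $\delta$.

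Finally, take random nested sets of sources $S_0\subset\dots\subset S_L$ with $|S_j|=2^j$. At level $j$ there are about $2^{8^jq}$ groups, each with rate $8^jq$ on $S_j$ and rate zero elsewhere. The single source in $S_0$ meets all quotas in $O(1/h)$ queries. The levels below $j$ are invisible during the first $1/(16h)$ queries to $S_j$, so a constant fraction of these queries fall in $S_j\setminus S_{j-1}$. These sets are disjoint, and hence the ratio is $\Omega(L)$.
\end{proof}

\section{Method}\label{sec:method}

We bound $\OPT$ from below in \S\ref{ss:bench}. We then design policies based on exponential weights in \S\ref{ss:weights} and on an urn in \S\ref{ss:urn}.

\subsection{Benchmark design}\label{ss:bench}

We first remove the costs. Rescale them so that $\min_mc_m=1$, which gives $\OPT\ge1$. A \emph{step} at source $m$ buys a record with probability $1/c_m$, and otherwise returns $0$ for free. Its expected cost is one, and it returns group $z$ with probability
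\[
a_{mz}=P_m(z)/c_m .
\]
The cost of a policy made of steps is thus its expected number of steps. Conversely, any policy can be run in steps at the same cost, by repeating each step until a purchase occurs.

Write $a_z=(a_{mz})_{m\in[M]}$. For a demand vector $d\in\R_+^K$, define
\[
\tau(d)=\min\{\|v\|:\ v\in\R_+^M,\ \ip{a_z}{v}\ge d_z\text{ for all }z\in[K]\}.
\]
The next two lemmas are proved in App.~\ref{app:bench}.

\begin{lemma}\label{lem:gamma}
Let $\Gamma=(\Gamma_z)_{z\in[K]}$ have independent coordinates $\Gamma_z\sim\mathrm{Gamma}(Q_z,1)$. Then $\tau(Q)\le\E\,\tau(\Gamma)\le\OPT$.
\end{lemma}

\begin{lemma}\label{lem:static}
There is a vector $v\in\R_+^M$ with
\[
\|v\|\le4\,\OPT,\qquad \ip{a_z}{v}\ge Q_z\ \text{ for all }z,\qquad \sum_{z\in[K]}e^{-\ip{a_z}{v}}\le4M.
\]
\end{lemma}

The last inequality implies that at most $4Me^{\lambda}$ groups have $\ip{a_z}{v}<\lambda$, however large $K$ is.

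\subsection{Exponential weights in phases}\label{ss:weights}

\paragraph{Choosing a source}
We use the following bandit rule for rewards in $[0,1]$. It has a parameter $\varepsilon\in(0,1/2]$, and we put $\eta=\varepsilon/\sqrt M$. The rule keeps scores $\widehat G_m$, initially zero. In each round it finds the unique $\nu>\max_m\widehat G_m$ for which the numbers
\[
x_m=\frac{1}{\eta^2(\nu-\widehat G_m)^2}
\]
sum to one. It selects source $m$ with probability $(x_m+\eta^2)/(1+\varepsilon^2)$. On receiving reward $r$, it adds $r/(x_m+\eta^2)$ to the score of the selected source.

\paragraph{Weighting the groups}
The routine $\Cover(\lambda,\alpha,\varepsilon,U)$ starts a fresh copy of this rule and sets $g_z=\min\{1,\lambda/Q_z\}$. While more than $U$ groups are open, it repeats the following.
\begin{enumerate}
\item Let $y$ be the distribution on open groups with $y_z\propto\exp(-\alpha g_zN_z)$.
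\item Take a step at the source selected by the bandit rule.
\item If the outcome is a group $z$ that was open, give the rule reward $g_zy_z$. Otherwise give it reward $0$.
\end{enumerate}
For large quotas, one call is enough.

\begin{theorem}\label{thm:large}
Suppose $\xi=\sqrt{(M+\log K)/q}\le1$. Then $\Cover(q,\xi,\xi/2,0)$ has cost at most $(1+29\xi)\,\OPT$ on every instance.
\end{theorem}

When there are many groups, we lower $\lambda$ in phases and keep the counts $N_z$ from one phase to the next.

\begin{theorem}\label{thm:phases}
Let $J\ge0$ be the least integer with $4q\,2^J\ge\log K$. Run $\Cover(\lambda,1,1/2,8Me^{2\lambda})$ for $\lambda=2^Jq,2^{J-1}q,\dots,2q$, and then run $\Cover(q,1,1/2,0)$. If $J=0$, make only the last call. On every instance, this policy has cost at most
\[
\Big(44+102\,\frac Mq+224\,\log_2\Big(1+\frac{\log K}{q}\Big)\Big)\OPT .
\]
\end{theorem}

Both theorems are proved in App.~\ref{app:weights}.

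\subsection{An urn policy}\label{ss:urn}

To \emph{invest} an amount $b$ in a source means to take a $\mathrm{Poisson}(b)$ number of steps there. The routine $\Urn(B)$, for an integer $B\ge1$, calls a group $z$ \emph{short} if the investments made during this call have produced fewer than $Q_z$ of its records. It keeps hit counts $H_m$, initially zero, and weights
\[
w_m=\frac1M+\frac{H_m}{q}.
\]
It first invests $B/M$ in every source. It then repeats the following round as long as some group is short, fewer than $B$ rounds have been played, and $\sum_mH_m<q$.
\begin{enumerate}
\item Let $z$ be the short group with the smallest index.
\item Choose source $m$ with probability $w_m/2$ and take one step there, called a \emph{probe}. With the remaining probability, do nothing.
\item If the probe returns $z$, increase $H_m$ by one and invest $B/q$ in source $m$.
\end{enumerate}
The second instruction is valid because $\|w\|\le2$. Between rounds, the total investment in source $m$ is exactly $Bw_m$.

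\begin{theorem}\label{thm:urn}
Run $\Urn(1),\Urn(2),\Urn(4),\dots$ until all quotas are met. On every instance, this policy has cost at most
\[
288\Big(\frac Mq+\log(1+M)\Big)\OPT .
\]
\end{theorem}

The proof is in App.~\ref{app:urn}. Since $M$, $K$ and $q$ are known, the learner can run whichever of the three policies has the best guarantee. This gives our main result.

\begin{theorem}\label{thm:main}
There are universal constants $c_0,C_0>0$ such that, for all $M\ge2$, $K\ge1$ and $q\ge1$,
\[
1+c_0\,\Delta(M,K,q)\ \le\ \rho(M,K,q)\ \le\ 1+C_0\,\Delta(M,K,q).
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lb}. Put $s=(\log K)/q$. If $M/q+s\le1$, the minimum in \eqref{eq:Delta} equals $\log(1+\sqrt s)\ge\sqrt s\,\log2$, and Theorem~\ref{thm:large} gives the upper bound. Otherwise $M/q>1/2$ or $s>1/2$, so $\Delta\ge1/2$. Since $\log(1+s)\le2\log(1+\sqrt s)$, the better of Theorems~\ref{thm:phases} and~\ref{thm:urn} gives $\rho=O(1+\Delta)=O(\Delta)$.
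\end{proof}

\section{Known compositions}\label{sec:known}

We now suppose that $P$ is known and ask what adaptivity alone is worth. A policy is \emph{oblivious} if its sequence of sources is drawn before any outcome is seen. It still stops once the quotas are met.

\begin{theorem}\label{thm:obliv}
Let $D=\min\{M,K\}$. Over all costs, quotas $Q_z\ge q$ and instances, the supremum of the ratio between the best oblivious cost and $\OPT$ is $\Theta(1+(\log D)/q)$. The upper bound is attained by taking each step at a source drawn from $v/\|v\|$, where $v$ solves the convex program
\[
\min_{v\in\R_+^M}\|v\|\quad\text{subject to}\quad \ip{a_z}{v}\ge Q_z\ \text{ for all }z,\qquad\sum_ze^{-\ip{a_z}{v}}\le4M .
\]
\end{theorem}

The proof is in App.~\ref{app:obliv}. In particular, when $q\ge\log M$, one fixed mixture of sources is within a constant factor of the optimal adaptive policy, for any number of groups.

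\section{Conclusion}

We determined the minimax relative regret of distribution tailoring up to universal constants, for every number of sources, number of groups and minimum quota. Learning the compositions is asymptotically free exactly when $q/(M+\log K)\to\infty$. Outside this regime, the contribution of the number of groups grows doubly logarithmically and never exceeds order $\log M$. We have not optimized the constants. It remains open to find the optimal ratio for each fixed vector of unequal quotas, and to treat records that belong to several groups.

\appendix

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

Take unit costs and $Q_z=q$. Each instance below has a set of \emph{active} groups, with $P_m(z)=h\,u_{mz}$ for rates $u_{mz}\ge0$. Every other group has probability $1/(2K)$ at every source, and the remaining mass is on $0$. We let $h\to0$ with everything else fixed, and $o(1)$ refers to this limit. For small $h$ we have $P_m(0)\ge1/4$. Under any policy, the quotas of the inactive groups are met within $2K^2q=o(1/h)$ queries in expectation.

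Fix a policy. We may assume that its cost is finite on every instance. Let $T$ be the time at which it meets all quotas. Let it query source $1$ forever after, so that it defines an infinite transcript. Let $V(S)$ be the number of queries to the set of sources $S$ up to time $T$. For each active group, summing the conditional probabilities of observing it gives
\begin{equation}\label{eq:wald}
h\sum_mu_{mz}\,\E V(\{m\})\ge q .
\end{equation}
We will draw the instance from a finitely supported prior. If $h\,\E T\ge A-o(1)$ under the prior for every policy, and $h\,\OPT\le A'+o(1)$ on its support, then $\rho\ge A/A'$.

\subsection{Three lemmas}

The first lemma bounds the benchmark.

\begin{lemma}\label{lem:oracle}
Suppose one source has rate $u_z>0$ for every active group $z$. Let $\gamma\sim\mathrm{Gamma}(q,1)$. For every $t_0\ge0$,
\[
h\,\OPT\le t_0+\sum_{z\text{ active}}\E(\gamma/u_z-t_0)_++o(1).
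\]
\end{lemma}

\begin{proof}
Always query that source, and let $T_z$ be the time at which group $z$ meets its quota. A geometric variable with success probability $p$ is stochastically at most $1+E/p$, where $E$ is standard exponential. So $hT_z$ is stochastically at most $hq+\gamma/u_z$. Now use $\max_zhT_z\le t_0+\sum_z(hT_z-t_0)_+$ over the active groups. The inactive groups contribute $o(1)$.
\end{proof}

The second lemma turns a failure to locate a set of sources into wasted queries.

\begin{lemma}\label{lem:waste}
Fix $\theta>0$ and let $n=\lfloor\theta/h\rfloor$. Let $S'\subset S$ be sets of sources determined by the random instance. Suppose some active group has rate zero outside $S$ and rate at most $q/(16\theta)$ on $S$. Let $Y$ count how many of the first $n$ queries to $S$ go to $S'$. If $\E Y\le(5/8+o(1))n$, then $h\,\E V(S\setminus S')\ge\theta/4$ for small $h$.
\end{lemma}

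\begin{proof}
We have $V(S\setminus S')\ge\min\{V(S),n\}-Y$. If $V(S)<n$, the given group appears at least $q$ times in the first $n$ queries to $S$. Its expected number of such appearances is at most $q/16$, so $\Prob(V(S)<n)\le1/16$. Hence $\E V(S\setminus S')\ge(5/16-o(1))n$.
\end{proof}

The third lemma hides a few groups among many. It adapts the second-moment method for mixtures \citep{IS03} to adaptive queries.

\begin{lemma}\label{lem:hide}
In an instance $P^0$, suppose each group in a set $D$ of $k$ active groups has rate $\lambda>0$ on $S$ and rate zero outside $S$. Let $u^1,\dots,u^\ell$ be rate vectors that vanish outside $S$ and have entries in $[(1-\beta)\lambda,\lambda]$ on $S$, where $\ell\le k$ and $\beta\in[0,1]$. For an injection $\sigma:[\ell]\to D$, obtain $P^\sigma$ from $P^0$ by giving group $\sigma(i)$ the rate vector $u^i$, for each $i$.

Stop the transcript after the $n$th query to $S$, if there is one, where $n=\lfloor\theta/h\rfloor$. Then its law under $P^0$ and its law under $P^\sigma$ with $\sigma$ uniformly random are within total variation distance
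\[
\frac12\sqrt{\exp\big(\ell^2e^{\beta^2\lambda\theta}/k\big)-1}+o(1).
\]
\end{lemma}

\begin{proof}
Let $L_t^\sigma$ be the likelihood ratio of $P^\sigma$ to $P^0$ for the first $t$ queries of the stopped transcript. Fix $\sigma$ and $\sigma'$, and let $X$ be the size of the intersection of their images. A query outside $S$ changes neither likelihood ratio. For $m\in S$, summing over the support of $P_m^0$,
\begin{align*}
\sum_z\frac{P^\sigma_m(z)P^{\sigma'}_m(z)}{P^0_m(z)}
&=1+\sum_z\frac{(P^\sigma_m(z)-P^0_m(z))(P^{\sigma'}_m(z)-P^0_m(z))}{P^0_m(z)}\\
&\le1+h\beta^2\lambda X+4(h\ell\lambda)^2=:b .
\end{align*}
The last term accounts for the outcome $0$. If $n_t\le n$ counts the queries to $S$ so far, then $L_t^\sigma L_t^{\sigma'}b^{-n_t}$ is a supermartingale under $P^0$. Since $b\ge1$,
\[
\E_0\big[L_t^\sigma L_t^{\sigma'}\big]\le b^n\le\exp\big(\beta^2\lambda\theta X+4h\theta\ell^2\lambda^2\big).
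\]

For independent uniform $\sigma$ and $\sigma'$, the variable $X$ is hypergeometric. The expectation of a convex function of a sample sum is no larger without replacement than with replacement \citep[Theorem~4]{H63}. So for $s\ge0$,
\[
\E e^{sX}\le\Big(1+\frac\ell k(e^s-1)\Big)^\ell\le\exp(\ell^2e^s/k).
\]
Averaging over $\sigma$ and $\sigma'$ bounds $1+\chi^2$ for the mixture, uniformly in $t$. Apply $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and let $t\to\infty$.
\end{proof}

\subsection{Finding a good source}

Take one active group and a uniformly random source $m^\star$. The rate is $1$ at $m^\star$ and $1-\delta$ elsewhere, where $\delta=\frac12\min\{1,\sqrt{M/q}\}$. Lemma~\ref{lem:oracle} with $t_0=0$ gives $h\,\OPT\le q+o(1)$.

We follow the argument of \citet{ACFS02}. Let $\theta=q/32$ and $n=\lfloor\theta/h\rfloor$, and let $Y_m$ count the queries to $m$ among the first $n$. Write $\E_m$ for expectation given $m^\star=m$, and $\E_0$ for expectation when all rates are $1-\delta$. The KL divergence from the latter instance to the former is zero for queries outside $m$. For a query to $m$ it is at most the $\chi^2$-divergence, which is at most $h\delta^2+4h^2\delta^2\le2h\delta^2$. The chain rule and Pinsker's inequality give
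\[
\E_mY_m\le\E_0Y_m+n\sqrt{h\delta^2\,\E_0Y_m}.
\]
Averaging over $m$ and using concavity,
\[
\E Y_{m^\star}\le n\big(1/M+\sqrt{\delta^2\theta/M}\big)\le5n/8.
\]
Lemma~\ref{lem:waste} with $S=[M]$ and $S'=\{m^\star\}$ gives $h\,\E V(S\setminus S')\ge q/128$. By \eqref{eq:wald}, $h\,\E T\ge q+\delta q/128$. Hence
\begin{equation}\label{eq:lb1}
\rho\ge1+\tfrac1{256}\min\{1,\sqrt{M/q}\}.
\end{equation}

Now set the rate to zero outside $m^\star$. Couple the run with one in which each appearance of the active group is replaced by $0$. The two runs agree until the first appearance, and the second run is independent of $m^\star$. So the group appears in the first $n$ queries with probability at most $hn/M$. Taking $n=\lfloor M/(2h)\rfloor$ gives $h\,\E T\ge M/4-o(1)$, and therefore $\rho\ge M/(4q)$. Using this bound when $M\ge8q$ and \eqref{eq:lb1} otherwise, we get
\begin{equation}\label{eq:lb2}
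\rho-1=\Omega\big(\sqrt{M/q}+M/q\big).
\end{equation}

\subsection{One hidden group}

We next prove
\begin{equation}\label{eq:lb3}
\rho-1=\Omega\big(\min\{1,\sqrt{(\log K)/q}\}\big).
\end{equation}
Let $k=\min\{K,\lfloor e^{q/64}\rfloor\}$. If $\log k<2^{16}$, then $K$ or $q$ is bounded by a universal constant. The minimum in \eqref{eq:lb3} is then $O(1/\sqrt q)$, and \eqref{eq:lb1} suffices. So assume $\log k\ge2^{16}$, and put $\delta=2\sqrt{(\log k)/q}\le1/4$.

Take $k$ active groups, all with rate zero outside $S=\{1,2\}$. Choose an active group $z^\star$ and a source $m^\star\in S$ independently and uniformly. Group $z^\star$ has rate $1-\delta$ at $m^\star$ and rate $1-2\delta$ at the other source of $S$. The other active groups have rate $1$ on $S$.

\emph{The learner.}
Let $P^0$ give all active groups rate $1$ on $S$. For each value of $m^\star$, apply Lemma~\ref{lem:hide} with $\ell=\lambda=1$, $\beta=2\delta$ and $\theta=q/32$. Here $\ell^2e^{\beta^2\lambda\theta}/k=k^{-1/2}$, so the distance is at most $1/8+o(1)$. Define $Y$ as in Lemma~\ref{lem:waste} with $S'=\{m^\star\}$. Under $P^0$, its mean averaged over $m^\star$ is at most $n/2$. Since $0\le Y\le n$, its mean under the prior is at most $(5/8+o(1))n$. Lemma~\ref{lem:waste} and \eqref{eq:wald} for $z^\star$ give
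\[
h\,\E T\ge\frac{q+\delta q/128}{1-\delta}.
\]

\emph{The benchmark.}
Apply Lemma~\ref{lem:oracle} at source $m^\star$ with $t_0=q/(1-\delta)\ge(1+\delta)q$. Since $\gamma$ has variance $q$, group $z^\star$ contributes at most $\sqrt q/(1-\delta)$. For $0<s\le1/2$ we have $x_+\le e^{sx}/s$ and $\E e^{s(\gamma-q)}\le e^{qs^2}$. Taking $s=\delta/2$, the other groups together contribute at most
\[
k\cdot\frac2\delta\,e^{-q\delta^2/4}=\frac2\delta\le\sqrt q .
\]
So $h\,\OPT\le(q+2\sqrt q)/(1-\delta)+o(1)$.

Since $2/\sqrt q=\delta/\sqrt{\log k}\le\delta/256$, we conclude that
\[
\rho\ge\frac{1+\delta/128}{1+\delta/256}\ge1+\frac{\delta}{512}.
\]
This proves \eqref{eq:lb3}, because $\log k\ge\min\{\log K,q/128\}$.

\subsection{A hierarchy of hidden groups}

Let $L\ge1$ be an integer with $2^L\le M$ and $2^{8^Lq}\le K$. We prove
\begin{equation}\label{eq:lb4}
\rho\ge L/448 .
\end{equation}
Put $\lambda_j=8^jq$ and $k_j=2^{\lambda_j}$. Choose two independent, uniformly random chains
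\[
S_0\subset\dots\subset S_L=[2^L],\qquad D_0\subset\dots\subset D_L=[k_L],
\]
with $|S_j|=2^j$ and $|D_j|=k_j$. Let $D_{-1}=\emptyset$. The active groups are those in $D_L$. A group in $D_j\setminus D_{j-1}$ has rate $\lambda_j$ on $S_j$ and rate zero elsewhere.

\emph{The learner.}
Fix $j\in[L]$ and $\theta=1/16$. Let $P^0$ give every group of $D_j$ rate $\lambda_j$ on $S_j$ and rate zero elsewhere, and leave the other groups unchanged. Condition on all the sets of sources and on $D_j,\dots,D_L$. The true instance is then distributed as $P^\sigma$ in Lemma~\ref{lem:hide}, with $S=S_j$, $D=D_j$, $\ell=k_{j-1}$, $\lambda=\lambda_j$ and $\beta=1$. As $\lambda_j\ge8$,
\[
\frac{k_{j-1}^2\,e^{\lambda_j\theta}}{k_j}=\exp\Big(\lambda_j\Big(\frac1{16}-\frac34\log2\Big)\Big)\le e^{-3.6}<0.03 .
\]
So the distance is at most $1/8+o(1)$.

The instance $P^0$ depends only on $(S_i,D_i)_{i\ge j}$. Given these sets, $S_{j-1}$ is a uniformly random half of $S_j$. Define $Y$ with $S'=S_{j-1}$. Under $P^0$, its mean averaged over $S_{j-1}$ is at most $n/2$. Its mean under the prior is therefore at most $(5/8+o(1))n$. Any group in $D_0$ has rate zero outside $S_j$ and rate at most $q=q/(16\theta)$ on $S_j$. Lemma~\ref{lem:waste} gives $h\,\E V(S_j\setminus S_{j-1})\ge1/64$. These sets are disjoint for different $j$, so $h\,\E T\ge L/64$.

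\emph{The benchmark.}
Apply Lemma~\ref{lem:oracle} at the source in $S_0$ with $t_0=4$. Using $x_+\le e^{sx}/s$ with $s=\lambda_j/2$, and $\E e^{\gamma/2}=2^q$, level $j$ contributes at most
\[
2^{\lambda_j}\cdot\frac{2}{\lambda_j}\,2^qe^{-2\lambda_j}\le\frac2{\lambda_j}\Big(\frac4{e^2}\Big)^{\lambda_j}\le\frac2{8^j}.
\]
Hence $h\,\OPT\le7+o(1)$, which proves \eqref{eq:lb4}.

\subsection{Combining the bounds}

Let $x$ be the minimum in \eqref{eq:Delta}. If $x$ exceeds a sufficiently large universal constant $x_0\ge1$, take
\[
L=\big\lfloor\min\{\log_2M,\ \log_8((\log_2K)/q)\}\big\rfloor=\Omega(x).
\]
Then \eqref{eq:lb4} gives $\rho-1=\Omega(x)$. If $x\le x_0$, then $\min\{1,\sqrt{(\log K)/q}\}\ge x/x_0$, and \eqref{eq:lb3} gives the same conclusion. Together with \eqref{eq:lb2}, this proves Theorem~\ref{thm:lb}.\qed

\section{Proofs of Lemmas~\ref{lem:gamma} and~\ref{lem:static}}\label{app:bench}

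\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
The function $\tau$ is convex and $\E\Gamma=Q$, so the first inequality is Jensen's. For the second we use a time change of the kind in \citet{M71}, which we verify directly.

Take any policy of finite cost and run it in steps. Let $I_t$ be the source at step $t$. Let $T_z$ be the step at which group $z$ meets its quota, and let $T=\max_zT_z$. Let $E_1,E_2,\dots$ be independent standard exponentials, independent of the run. Define
\[
v_m=\sum_{t\le T}E_t\,\mathbf 1\{I_t=m\},\qquad \Gamma'_z=\sum_{t\le T_z}E_t\,a_{I_tz}.
\]
Then $\ip{a_z}{v}\ge\Gamma'_z$ for all $z$, so $\E\tau(\Gamma')\le\E\|v\|=\E T$. It remains to show that $\Gamma'$ has the law of $\Gamma$.

Fix $s\in\R_+^K$. With $N_z(t)$ the count after $t$ steps, put
\[
W_t=\prod_z(1+s_z)^{\min\{N_z(t),Q_z\}}\exp\Big(-s_z\sum_{i\le\min\{t,T_z\}}E_i\,a_{I_iz}\Big).
\]
Condition on the first $t-1$ steps and exponentials, and on $I_t$. Let $x=\sum_{z\text{ open}}s_za_{I_tz}$. The outcome of step $t$ multiplies $W_{t-1}$ by a factor of mean $1+x$. Independently, $E_t$ multiplies it by $e^{-xE_t}$, which has mean $1/(1+x)$. So $W_t$ is a bounded martingale with $W_0=1$. Since $T<\infty$ almost surely,
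\[
\E\exp\Big(-\sum_zs_z\Gamma'_z\Big)=\prod_z(1+s_z)^{-Q_z}.
\]
This is the Laplace transform of $\Gamma$. Taking the infimum over policies completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
By Lemma~\ref{lem:gamma} and Markov's inequality, $\tau(\Gamma)\le2\,\OPT$ with probability at least $1/2$. On this event, round each coordinate of a minimizer up to a multiple of $\OPT/M$. The result is feasible for $\Gamma$ and has norm at most $3\,\OPT$. There are $\binom{4M}{M}\le16^M$ nonnegative grid vectors with norm at most $3\,\OPT$. So one fixed such vector $v'$ is feasible with probability at least $16^{-M}/2$.

The $\Gamma_z$ are independent, and each stochastically dominates a standard exponential. Hence
\[
\frac{16^{-M}}2\le\prod_z\Prob\big(\Gamma_z\le\ip{a_z}{v'}\big)\le\prod_z\big(1-e^{-\ip{a_z}{v'}}\big)\le\exp\Big(-\sum_ze^{-\ip{a_z}{v'}}\Big).
\]
This gives $\sum_ze^{-\ip{a_z}{v'}}\le M\log16+\log2\le4M$. Let $v$ be the sum of $v'$ and a minimizer for $\tau(Q)$.
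\end{proof}

\section{Proofs of Theorems~\ref{thm:large} and~\ref{thm:phases}}\label{app:weights}

We first analyze the bandit rule. The bound does not involve the number of rounds, which is what allows useful records to be arbitrarily rare.

\begin{lemma}\label{lem:bandit}
Let $b_{t,m}$ be the conditional mean of the reward in round $t$, given the past and given that source $m$ is selected. Let $T$ be a stopping time, possibly infinite, such that the rewards received up to $T$ sum to at most a constant $G$. Then, for every $m$,
\[
\E\sum_{t\le T}b_{t,m}\le(1+6\varepsilon)G+\frac{5M}{\varepsilon}.
\]
\end{lemma}

\begin{proof}
Define the potential
\[
\Psi(\widehat G)=\min_{\nu>\max_m\widehat G_m}\Big\{\nu+\sum_m\frac1{\eta^2(\nu-\widehat G_m)}\Big\}.
\]
The minimizer is the value of $\nu$ used by the rule. Also $\Psi(0)=2M/\varepsilon$ and $\Psi(\widehat G)\ge\max_m\widehat G_m$.

Suppose source $m$ is selected and earns reward $r$. Write $x=x_m$, $\hat r=r/(x+\eta^2)$ and $d=\nu-\widehat G_m=1/(\eta\sqrt x)$. Then $\hat r/d=\eta\sqrt x\,\hat r\le1/2$, so the same $\nu$ is admissible after the update. Using $x\hat r\le r\le1$, the potential increases by at most
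\[
\frac1{\eta^2}\Big(\frac1{d-\hat r}-\frac1d\Big)=\frac{x\hat r}{1-\eta\sqrt x\,\hat r}\le x\hat r\,(1+2\eta\sqrt x\,\hat r)\le r+2\eta\sqrt x\,\hat r .
\]
Since $2\sqrt x\le\sqrt M\,x+1/\sqrt M$, this is at most $(1+\varepsilon)r+(\varepsilon/M)\hat r$. Summing over rounds, at every finite time up to $T$ we have
\[
\max_m\widehat G_m\le\frac{2M}\varepsilon+(1+\varepsilon)G+\frac\varepsilon M\sum_m\widehat G_m .
\]
The last term is at most $\varepsilon\max_m\widehat G_m$ and can be moved to the left.

In round $t$, the increment of $\widehat G_m$ has conditional mean $b_{t,m}/(1+\varepsilon^2)$. Monotone convergence gives
\[
\E\sum_{t\le T}b_{t,m}\le\frac{1+\varepsilon^2}{1-\varepsilon}\Big((1+\varepsilon)G+\frac{2M}{\varepsilon}\Big).
\]
For $\varepsilon\le1/2$, we have $(1+\varepsilon^2)/(1-\varepsilon)\le5/2$ and $(1+\varepsilon^2)(1+\varepsilon)/(1-\varepsilon)\le1+6\varepsilon$.
\end{proof}

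\begin{lemma}\label{lem:cover}
Suppose $\Cover(\lambda,\alpha,\varepsilon,U)$ starts from given counts with at most $U_0$ open groups, where $U_0\ge\max\{U,1\}$. Suppose a fixed $v\in\R_+^M$ satisfies $\sum_zy_zg_z\ip{a_z}{v}\ge\kappa>0$ before every step. Then the number of steps $T$ satisfies
\[
\E T\le\frac{\|v\|}{\kappa}\Big((1+6\varepsilon)G+\frac{5M}\varepsilon\Big),\qquad
G=1+(1+\alpha)\Big(\lambda+\frac1\alpha\log\frac{U_0}{\max\{U,1\}}\Big).
\]
\end{lemma}

\begin{proof}
Let $\Phi=\sum_{z\text{ open}}e^{-\alpha g_zN_z}$. Each term lies in $[e^{-\alpha\lambda},1]$, because $g_zQ_z\le\lambda$. So $\Phi\le U_0$ at the start, and $\Phi\ge\max\{U,1\}\,e^{-\alpha\lambda}$ before every step.

When an open group $z$ is observed, its term is either removed or multiplied by
\[
e^{-\alpha g_z}\le1-(1-e^{-\alpha})g_z\le1-\frac{\alpha}{1+\alpha}\,g_z.
\]
A step with reward $r$ therefore multiplies $\Phi$ by at most $\exp(-\alpha r/(1+\alpha))$. It follows that the reward collected before any step is at most $G-1$. The total reward is thus at most $G$.

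Finally, $b_{t,m}=\sum_zy_zg_za_{mz}$, so $\sum_mv_mb_{t,m}\ge\kappa$ for $t\le T$. Multiply the bound of Lemma~\ref{lem:bandit} by $v_m$ and sum over $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Let $v$ be a minimizer for $\tau(Q)$, so $\|v\|\le\OPT$. Here $g_z=q/Q_z$, and Lemma~\ref{lem:cover} applies with $\kappa=q$ and $U_0=K$. Each of $1/q$, $M/q$ and $(\log K)/q$ is at most $\xi^2$. Hence $G/q\le\xi^2+(1+\xi)^2\le1+4\xi$, and
\[
\E T\le\big((1+3\xi)(1+4\xi)+10\xi\big)\OPT\le(1+29\xi)\,\OPT.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phases}]
Consider the phase with $\lambda=2^jq$, where $j\ge1$, and condition on the earlier phases. It starts with at most $U_0=8Me^{4\lambda}$ open groups. For $j=J$ this follows from the choice of $J$. For $j<J$ it is the stopping rule of the previous phase. With $U=8Me^{2\lambda}$ and $\alpha=1$, we get $G=1+6\lambda\le7\lambda$.

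Take $v$ from Lemma~\ref{lem:static}, and call a group \emph{slow} if $\ip{a_z}{v}<\lambda$. There are at most $4Me^\lambda$ slow groups, and each has unnormalized weight at most $1$. Before each step, more than $8Me^{2\lambda}$ groups are open, and each has weight at least $e^{-\lambda}$. So $y$ puts mass at most $1/2$ on slow groups. Every other group satisfies
\[
g_z\ip{a_z}{v}=\min\big\{\ip{a_z}{v},\ \lambda\ip{a_z}{v}/Q_z\big\}\ge\lambda .
\]
Lemma~\ref{lem:cover} applies with $\kappa=\lambda/2$. The expected length of the phase is at most
\[
\frac{8\,\OPT}{\lambda}(28\lambda+10M)=\Big(224+\frac{80M}{\lambda}\Big)\OPT.
\]
These phases together cost at most $(224J+80M/q)\,\OPT$.

The last call starts with at most $8Me^{4q}$ open groups, also when $J=0$. For this call, $G=1+2(5q+\log(8M))\le11q+3M$. Use a minimizer for $\tau(Q)$ and $\kappa=q$ in Lemma~\ref{lem:cover}. The expected length is at most $(44+22M/q)\,\OPT$. The theorem follows because $J\le\log_2(1+(\log K)/q)$.
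\end{proof}

\section{Proof of Theorem~\ref{thm:urn}}\label{app:urn}

Let $R=M/q+\log(1+M)$. A call to $\Urn(B)$ invests at most $2B$ and makes at most $B$ probes. Its expected cost is therefore at most $3B$. Say that the call \emph{fails} if some group is short when it ends. We show that
\begin{equation}\label{eq:fail}
\Prob(\Urn(B)\text{ fails})\le\frac{4R\,\OPT}{B}.
\end{equation}

\emph{Fixing the demands in advance.}
By Poisson splitting, an investment of $b$ in source $m$ yields $\mathrm{Poisson}(b\,a_{mz})$ records of group $z$, independently across groups and of the past. We can generate these counts from independent unit-rate Poisson processes $\Pi_1,\dots,\Pi_K$, by reading the next unused interval of length $b\,a_{mz}$ from $\Pi_z$. The probes use separate, independent randomness. The routine depends on its investments only through these counts, so this construction preserves the probability of failure.

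Before each round, the investments have produced $\Pi_z(B\ip{a_z}{w})$ records of group $z$. Let $\Gamma_z$ be the time of the $Q_z$th arrival of $\Pi_z$. The $\Gamma_z$ are independent $\mathrm{Gamma}(Q_z,1)$ variables, and
\begin{equation}\label{eq:short}
z\text{ is short}\iff B\ip{a_z}{w}<\Gamma_z .
\end{equation}
Now condition on $\Pi=(\Pi_1,\dots,\Pi_K)$. A probe at source $m$ still returns group $z$ with probability $a_{mz}$. Let $v$ be the sum of minimizers for $\tau(\Gamma)$ and $\tau(Q)$. This vector is fixed under the conditioning, and $\ip{a_z}{v}\ge\Gamma_z+q$ for all $z$.

\emph{The potential.}
Define
\[
\varphi(k)=\sum_{j=0}^{k-1}\frac1{1/M+j/q},\qquad\Phi=\sum_mv_m\,\varphi(H_m).
\]
Initially $\Phi=0$. Separating the first term of $\varphi(q)$ and bounding the rest by an integral gives $\varphi(q)\le M+q\log(1+M)=qR$. As $H_m\le q$, we always have $\Phi\le qR\|v\|$.

Consider a round whose designated group is $z$. Source $m$ scores a hit with probability $w_ma_{mz}/2$, and this increases $\Phi$ by $v_m/w_m$. Let $p=\ip{a_z}{w}/2$ be the probability of a hit in this round. By \eqref{eq:short}, the conditional expected increase of $\Phi$ is
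\[
\frac{\ip{a_z}{v}}2\ge\frac{q+\Gamma_z}2\ge\frac q2+Bp .
\]
Sum over the at most $B$ rounds. If the call ends after $n$ rounds and $H$ hits, then
\[
\E\Big[\frac q2\,n+BH\ \Big|\ \Pi\Big]\le qR\|v\| .
\]
On failure we have $n=B$ or $H=q$, so the quantity in brackets is at least $qB/2$. The conditional probability of failure is thus at most $2R\|v\|/B$. Lemma~\ref{lem:gamma} gives $\E\|v\|\le2\,\OPT$, which proves \eqref{eq:fail}.

\emph{Doubling.}
Let $B^\star$ be the least power of two with $B^\star\ge16R\,\OPT$. Since $R\,\OPT\ge1$, we have $B^\star\le32R\,\OPT$. The calls with $B<B^\star$ cost at most $3B^\star$ in total. Each later call fails with probability at most $1/4$, whatever happened before it, and a call that does not fail meets all quotas. The total expected cost is at most
\[
3B^\star+\sum_{j\ge0}4^{-j}\cdot3\cdot2^jB^\star=9B^\star\le288R\,\OPT .
\]
This proves Theorem~\ref{thm:urn}.\qed

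\section{Proof of Theorem~\ref{thm:obliv}}\label{app:obliv}

\emph{Upper bound.}
The policy is oblivious, because both its sources and its purchase decisions can be drawn in advance. By Lemma~\ref{lem:static}, the solution of the program has $\|v\|\le4\,\OPT$. Put $\mu_z=\ip{a_z}{v}$. Then $\mu_z\ge Q_z\ge q$ and $\sum_ze^{-\mu_z}\le\min\{4M,K\}\le4D$.

After $n$ steps, $N_z$ is binomial with success probability $\mu_z/\|v\|$. Let $t=n/\|v\|$ and suppose $t\ge4$. Markov's inequality applied to $2^{-N_z}$ gives
\[
\Prob(N_z<Q_z)\le2^{Q_z}e^{-t\mu_z/2}\le e^{-\mu_z}\,e^{-q(t-4)/2}.
\]
So the policy is unfinished after $n$ steps with probability at most $\min\{1,4De^{-q(t-4)/2}\}$. This bound also holds, trivially, for $t<4$. Summing over $n\ge0$ and comparing with an integral, the cost is at most
\[
1+\|v\|\Big(4+\frac{2\log(4D)+2}{q}\Big)=O\Big(1+\frac{\log D}{q}\Big)\OPT .
\]

\emph{Lower bound.}
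Use the conventions of App.~\ref{app:lb}, with active groups $[D]$. Group $z$ has rate $1$ at source $z$ and rate zero elsewhere. Filling the quotas one after another gives $h\,\OPT\le Dq+o(1)$.

Fix any sequence of sources, and let $n=\lfloor D\log D/(4h)\rfloor$. Among the first $n$ queries, at least $D/2$ of the sources in $[D]$ receive at most $2n/D$ each. Their groups are missed independently, each with probability at least $(1-h)^{2n/D}=D^{-1/2}-o(1)$. So some group is still open with probability at least $1-e^{-\sqrt D/2}-o(1)\ge1-e^{-1/2}-o(1)$. This bound is uniform over sequences, so it also holds for a random sequence.

Letting $h\to0$, the supremum of the ratio is at least $(1-e^{-1/2})(\log D)/(4q)$. The ratio is also always at least $1$, which completes the proof.\qed

\end{document}
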